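\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
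\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Imb}{\mathrm{Imb}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Err}{\mathrm{Err}}

\title{Robustness and Exact Convergence of Tatonnement\\ When Buyers Have Habits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete tatonnement needs ever smaller steps as demand becomes more elastic,
and with linear utilities no fixed step size guarantees convergence. Cole and
Tao recovered robustness in large markets by settling for an approximate
equilibrium. This paper shows that when buyers are reluctant to change what
they buy, one can have robustness and exact convergence together.

We consider Fisher markets with reserve prices and a continuum of buyers with
arbitrary homothetic utilities. A buyer departs from her habitual basket when
the gain exceeds a random switching cost, and the departure becomes her new
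habit with a fixed probability of at most $1/2$. We assume that the short-run
response to prices is small and Lipschitz, and that every loss is sometimes
acted on. Then additive tatonnement, with a fixed step size that does not
depend on these buyers' utilities, converges to the exact equilibria of the
frictionless market. If the chance of acting is at least proportional to small
losses, the error in round $t$ is $O(1/t)$, without averaging, and no local
procedure has a better worst-case rate. Simple switching costs achieve this
rate for linear, Leontief and all other finite-menu utilities, and achieve it
up to logarithmic factors for every homothetic utility.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An equilibrium is a more convincing prediction if the participants would reach
it by following simple rules. For markets the classical rule is tatonnement:
each seller moves her price in the direction of the excess demand for her good.
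Ideally one rule, with one step size, would work whatever the buyers'
utilities. It should also be the same in every round, since an ongoing market
has no first day from which to count down a step size.

If buyers reoptimize in every round, this is too much to ask. The following is
an additive version of an example of Cole and Tao~\cite{CT}.

\begin{example}
\label{ex:cycle}
Two goods are in unit supply. The buyers have one unit of money in total and
regard the goods as identical. Sellers use the rule
$p_j'=p_j+\frac{\lambda}{4}\min\{z_j,1\}$, where $z_j$ is the excess demand and
$0<\lambda\le1$. At prices $(\frac12+\frac\lambda8,\frac12-\frac\lambda8)$ all
the money goes to the second good, and the update swaps the two prices. This
repeats forever. However small $\lambda$ is, one good goes entirely unsold in
every round.
\end{example}

Cole and Tao responded with a large market assumption: the spending of the
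highly elastic buyers changes little from one round to the next. Under this
assumption, and with reserve prices, they proved linear convergence for CES
utilities other than Leontief. The convergence is to an approximate
equilibrium, whose quality depends on the parameter in the assumption.

They justify their assumption by the diversity of tastes. There is another
familiar reason for spending to change slowly, namely that people tend to buy
what they bought before. We show that this reason has much stronger
consequences. In our model a buyer has a habitual basket. In each round she
draws switching costs, and tries a different basket if it is better even after
paying them. With probability $\beta\le 1/2$ the basket she tried becomes her
habit. Sellers know nothing about this. They run a capped additive tatonnement
with reserve prices and a fixed step size.

We prove the following for a continuum of buyers with arbitrary homothetic
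utilities. The results hold for every law of switching costs under which the
short-run response to prices is small and Lipschitz and no loss is ignored
forever (Assumption~\ref{ass:main}).
\begin{itemize}
\item \emph{Exact convergence} (Theorem~\ref{thm:main}). The prices approach
the equilibrium prices of the market without frictions. The market clears in
the limit, and the buyers' average loss tends to zero. The step size depends
on neither the utilities of the buyers with habits nor the desired accuracy.
\item \emph{Rate} (Corollary~\ref{cor:rate}). If a buyer with a small loss
$g$ tries something new with probability $\Omega(g)$, the error in round $t$
is $O(1/t)$. This bounds the actual prices and purchases of that round.
Suitable switching costs give this rate for all utilities generated by finitely
many baskets, and give $O(\log^6t/t)$ for every homothetic utility.
\item \emph{Optimality} (Theorem~\ref{thm:lower}). Every procedure in which
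sellers communicate only with their potential customers has worst-case error
$\Omega(1/t)$, already on markets where our upper bound has an absolute
constant.
\item \emph{Tracking} (Theorem~\ref{thm:dyn}). In the $O(1/t)$ case, if
supplies drift by $\delta$ per round within a fixed range, the same process
stays within $O(\sqrt\delta)$ of equilibrium.
\end{itemize}
As in~\cite{CT}, the assumption is needed only for some of the buyers. CES
buyers with bounded elasticity may reoptimize in every round.

It is not obvious that habits should help. They make demand lag behind prices,
and lags cause overshooting. The market then behaves like an oscillator. The
buyers' unexploited gains are its potential energy, and the excess demand is
its velocity. With complementary goods, prices can move in some directions
without changing the cost of any habitual basket, so there is no strong
convexity to damp the motion.

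Two effects stabilize it. First, a buyer who changes her habit uses up part of
her unexploited gain. When losses are of order $g$, the energy is of order
$g^2$ and this effect removes order $g^3$ per round, which leads to
$g=O(1/t)$. Second, this weak damping has to survive the errors due to discrete
time, which could be of order $g^2$. Here the trial purchases matter. They show
the sellers where habits are heading before the habits get there, and this
offsets the errors.

\paragraph{Related work}
Cole and Fleischer~\cite{CF} proved fast convergence of a distributed
tatonnement for a class of gross substitutes markets. Cheung, Cole and
Devanur~\cite{CCD} identified tatonnement with gradient descent and handled
complementary CES and Leontief utilities. Goktas, Zhao and
Greenwald~\cite{GZG} obtained an $O(1/t)$ rate in homothetic markets, with a
step size and a constant that depend on a bound on the elasticity. Fleischer et
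al.~\cite{FGKKS} allow unbounded elasticity, but their guarantee concerns time
averages.

For linear utilities, Nan, Gao and Kroer~\cite{NGK} removed the large market
assumption of~\cite{CT}. With a fixed step size their prices converge to a
neighborhood of the equilibrium. Chen, Jiang and So~\cite{CJS} treat linear and
quasi-linear markets by an accelerated method, smoothed according to the target
accuracy $\eps$. It takes $\tilde O(1/\sqrt\eps)$ iterations and can be
followed by an exact recovery step. (Our lower bound uses complements.)
Proportional response is a different process in which buyers adjust gradually,
and it converges for CES utilities~\cite{BDX,CCT}. There, each price is reset
to the total bid in every round.

Our buyers come from the theory of population games. Our simplest example is a
form of Smith's dynamic~\cite{Smi}. Its stability was placed in a general
framework by Hofbauer and Sandholm~\cite{HS} and by Fox and Shamma~\cite{FS},
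and Martinez-Piazuelo et al.~\cite{MQO} coupled such dynamics to Lagrange
multipliers. The use of the expected gain, net of a random switching cost, as a
Lyapunov function is due to Zusai~\cite{Zus}. These works prove asymptotic
stability in continuous time, where the question of step size does not arise.
Random adjustment costs are also standard in macroeconomics~\cite{CE}.

In convex optimization, smoothing~\cite{Nes} and averaging~\cite{CP} give
$O(1/t)$ rates for saddle point problems. For the last iterate, extragradient
and a class of time-invariant linear methods achieve only order
$1/\sqrt t$~\cite{GPDO}, while anchoring achieves $O(1/t)$ by using
coefficients that depend on $t$~\cite{YR}. Our process is time-invariant and
nonlinear. Its trial purchases play the role of the extrapolation step
in~\cite{CP}. We also use a regularized gap function~\cite{Fuk}, and the
perturbed energy method for damped waves~\cite{HZ}.

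\paragraph{Roadmap}
Section~\ref{sec:prelim} gives the model and the main theorem.
Section~\ref{sec:overview} derives the theorem from four lemmas, which are
proved in Sections~\ref{sec:progress} and~\ref{sec:distance}.
Section~\ref{sec:lower} contains the lower bound, Section~\ref{sec:dyn} treats
changing supplies, and Section~\ref{sec:disc} lists open questions. The
appendix verifies our assumption for two families of switching costs.

\section{Preliminaries}
\label{sec:prelim}

Vectors are written in bold, $\circ$ is the coordinatewise product, and
$z^{\pm}=\max\{\pm z,0\}$.

\paragraph{Fisher market}
There are $n$ divisible goods. Good $j$ has a reserve price $r_j>0$ and a
supply $s_j\in[1,2]$ per round. (One may take $s_j=1$; the range is for
Section~\ref{sec:dyn}.) There are finitely many types of buyers. Type $i$ is a
continuum with total budget $e_i$ per round, and it buys only goods in a set
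$G_i$. We normalize $\sum_ie_i=1$, assume that $\sum_jr_j\le1$, and fix
$\kappa\ge1$ with
\[
\sum_{i:\,j\in G_i}e_i\le\kappa r_j\qquad\text{for every good }j.
\]
Prices $\bp\ge\br$ form an \emph{equilibrium} if the buyers can be given
optimal affordable bundles so that no good is overdemanded and every good with
$p_j>r_j$ is sold out. Buyers of one type may receive different bundles.

\paragraph{Homothetic utilities}
The utility $u_i:\mathbb R_+^{G_i}\to\mathbb R_+$ is continuous, nondecreasing,
homogeneous of degree one and not identically zero. It need not be smooth or
concave. A \emph{basket} for type $i$ is a bundle $\bx$ with $u_i(\bx)=1$, and
$c_i(\bp)$ is the least cost of a basket. A buyer who chooses $\bx$ spends her
whole budget on a multiple of it. Her demand per unit of money and her
\emph{regret} are
\[
\bd(\bx,\bp)=\frac{\bx}{\bp\cdot\bx},\qquad
g(\bx,\bp)=\log\frac{\bp\cdot\bx}{c_i(\bp)}\ge0 .
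\]
Thus she obtains $e^{-g}$ times her optimal utility.

\paragraph{Buyers}
Each type is either attentive or habitual. An \emph{attentive} type buys an
optimal bundle in every round. It must have a CES utility with elasticity of
substitution in $[0,\eta]$, where $\eta\ge1$. Elasticity $0$ is the Leontief
case. If there are no attentive types we take $\eta=1$.

A \emph{habitual} type may have any homothetic utility. Each of its buyers
holds a basket $\bh$, her habit. In each round she draws a switching cost
function $k$ from baskets to $[0,\infty]$. The draws are independent, and their
law depends only on her type. Let $\bx$ be a basket attaining
\[
\omega(\bp)=\min_{\bx}\ \bigl\{\log(\bp\cdot\bx)+k(\bx)\bigr\}.
\]
If $\omega(\bp)<\log(\bp\cdot\bh)$ she \emph{tries} $\bx$ in this round, and
otherwise she buys $\bh$. So she maximizes log utility net of the switching
cost. A basket she tries becomes her habit with probability
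$\beta\in(0,\frac12]$. We assume that the minimum is attained when it is
finite, and that ties are broken by a fixed measurable rule. Aggregates over
the continuum equal their expectations.

If $u_i$ is concave, type $i$ can also be read as a single buyer who divides
her budget among baskets in these proportions. By superadditivity and Jensen's
inequality, her regret is at most the average regret of her baskets. With this
reading, our results apply to markets with finitely many buyers.

The short-run behavior of a habitual buyer depends on her habit only through
its log cost $\ell$. Her probability of a trial and her expected trial
purchases per unit of money are
\[
\phi_i(\ell,\bp)=\Pr[\omega(\bp)<\ell],\qquad
\bY_i(\ell,\bp)=\Ex\bigl[\mathbf 1\{\omega(\bp)<\ell\}\,\bd(\bx,\bp)\bigr].
\]

\paragraph{Notation}
For vectors of quantities we use the weighted norms $\|\bx\|_1=\sum_jr_j|x_j|$
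and $\|\bx\|_2^2=\sum_jr_jx_j^2$. If $\bp\ge\br$, then $\|\bd\|_1\le1$ and
$\|\bY_i\|_1\le\phi_i$. For $0<\eps\le1$ let $\gamma(\eps)$ be the infimum of
\[
\frac{\phi_i(\log c_i(\bp)+g,\ \bp)}{\min\{g,1\}}
\]
over habitual types $i$, prices $\bp\ge\br$ and $g\ge\eps$. (We may assume
there is a habitual type.)

\begin{assume}[Large Market Assumption]
\label{ass:main}
There is a $\Gamma\le\frac12$ such that:
\begin{enumerate}
\item[(a)] For every habitual type, all real $\ell,\ell'$ and all
$\bp,\bp'\ge\br/2$, we have $\phi_i(\ell,\bp)\le\Gamma$ and
\[
|\phi_i(\ell',\bp')-\phi_i(\ell,\bp)|+\|\bY_i(\ell',\bp')-\bY_i(\ell,\bp)\|_1
\le\Gamma\max\Bigl\{|\ell'-\ell|,\ \max_j\frac{|p_j'-p_j|}{r_j}\Bigr\}.
\]
\item[(b)] $\gamma(\eps)>0$ for every $0<\eps\le1$.
\end{enumerate}
\end{assume}

Note that $\gamma(\eps)\le\Gamma$. By part (a), trials put at most
$\kappa\Gamma r_j$ money on good $j$ in a round, a bound of the kind assumed
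in~\cite{CT}.

\paragraph{Remark}
The assumption places no restriction on the utilities. We show this in two
settings. In both, a buyer looks for an alternative with probability $q$, and
otherwise $k\equiv\infty$.

In the first setting, type $i$ has a \emph{menu} of at most $N$ baskets which
contains an optimal one at any prices. A linear utility has $N=|G_i|$, and a
Leontief utility has $N=1$. A buyer who looks inspects one basket of her menu
uniformly at random. Its switching cost is uniform on $[0,1]$, and all other
costs are infinite.

In the second setting, $u_i$ is arbitrary and $|G_i|\le N$. A buyer who looks
discounts the goods in unfamiliar baskets by random factors, in the manner of
Grandmont's rescalings~\cite{Gra}. She draws a scale $b\in(0,1]$ with density
$1/\log^2(e/b)$, and sets $k\equiv\infty$ with the remaining probability. She
then draws independent $\zeta_j\in[0,1]$ with density $6\zeta(1-\zeta)$, and
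sets $\xi_j=b\zeta_j$ and $k(\bx)=-\log u_i(e^{-\bxi}\circ\bx)$.

\begin{proposition}
\label{prop:examples}
Assumption~\ref{ass:main} holds in the first setting with $\Gamma=13q$ and
$\gamma(\eps)\ge q/N$, and in the second with $\Gamma=31Nq$ and
$\gamma(\eps)\ge q/(2\log^2(2e/\eps))$, provided in each case that
$0<\Gamma\le\frac12$.
\end{proposition}

In round $t$ the prices $\bp^t$ are posted, the buyers shop, and seller $j$
sees the excess demand $z_j^t$ for her good. She then uses the update rule
\begin{equation}
\label{eq:rule}
p_j^{t+1}=\max\bigl\{r_j,\ p_j^t+\lambda r_j\min\{z_j^t,1\}\bigr\}.
\end{equation}
The cap and the reserve price are as in~\cite{CT}, but the step is proportional
to $r_j$ rather than to $p_j^t$. We start with $\br\le\bp^0\le2\kappa\br$. For
$\lambda\le1$ the prices stay in this box, because $p_j$ can rise only when
$p_j<\kappa r_j$.

Up to a constant, the dual of the Eisenberg--Gale program is the convex
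function
\[
F(\bp)=\bs\cdot\bp-\sum_ie_i\log c_i(\bp).
\]
Its subgradients are the excess supplies of the frictionless market. So its
minimizers on $\bp\ge\br$ are exactly the equilibrium prices, and these lie in
$[\br,\kappa\br]$. Let $F^*$ be the minimum.

Let $\mu^t$ be the measure on pairs (type, habit) at the start of round $t$,
weighted by budgets. We use three measures of error:
\begin{gather*}
\Gap^t=F(\bp^t)-F^*,\qquad \Reg^t=\int g(\bh,\bp^t)\,d\mu^t,\\
\Imb^t=\sum_jp_j^t\,(z_j^t)^++\sum_j(p_j^t-r_j)\,(z_j^t)^-.
\end{gather*}
$\Reg^t$ also bounds the average regret of the bundles actually bought.
$\Imb^t$ is the value of the unmet demand plus the value, above reserve, of the
unsold goods. Let $\Err^t$ be the largest of the three. None of them makes any
allowance for switching costs.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, that $\Reg^0<\infty$, and that
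\begin{equation}
\label{eq:step}
0<\lambda\le\frac{\beta}{100\max\{\eta,\kappa\Gamma\}} .
\end{equation}
Then $\Err^t\to0$, and the distance from $\bp^t$ to the set of equilibrium
prices tends to zero. Moreover, for every $0<\eps\le1$ and
$0<\gamma\le\gamma(\eps)$,
\begin{equation}
\label{eq:main}
\Err^t\le130\Bigl(\frac\Gamma\gamma+\frac\kappa\lambda\Bigr)\eps
\qquad\text{for all}\quad
t\ge\frac{200\,\kappa\Gamma}{\lambda\gamma^2}
\Bigl(\frac1\eps+\log\bigl(\Reg^0+\tfrac1\Gamma\bigr)\Bigr).
\end{equation}
\end{theorem}

For instance, if all types are habitual, $\beta=\frac12$ and
$\kappa\Gamma\le1$, then $\lambda=1/200$ works whatever the utilities. The
process does not depend on $\eps$, so~\eqref{eq:main} holds for all $\eps$ at
once. Taking $\eps$ of order $1/t$, or of order $\log^4t/t$, gives the
following.

\begin{corollary}
\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, if $\inf_\eps\gamma(\eps)>0$,
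as in the first setting, then $\Err^t=O(1/t)$. In the second setting,
$\Err^t=O(\log^6t/t)$. In both settings the constants depend only on $\kappa$,
$\lambda$, $q$, $N$ and $\Reg^0$.
\end{corollary}

\section{An Overview of the Analysis}
\label{sec:overview}

We assume the hypotheses of Theorem~\ref{thm:main} through
Section~\ref{sec:distance}. To prepare for Section~\ref{sec:dyn}, the lemmas
allow the supplies $\bs^t\in[1,2]^n$ to change by $\bsig^t=\bs^{t+1}-\bs^t$,
where $|\sigma^t_j|\le\delta$. Quantities indexed by $t$ use the supplies of
round $t$. For Theorem~\ref{thm:main}, $\delta=0$.

Let $\bH(\mu,\bp)$ be the total demand, including that of the attentive types,
if nobody makes a trial. Trials change the demand by
\[
\bJ(\mu,\bp)=\int\bff(\bh,\bp)\,d\mu,\qquad
\bff(\bh,\bp)=\bY_i(\ell,\bp)-\phi_i(\ell,\bp)\,\bd(\bh,\bp).
\]
Here and in all such integrals, $\ell=\log(\bp\cdot\bh)$. Put
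$\bJ^t=\bJ(\mu^t,\bp^t)$ and $\bD^t=\bp^{t+1}-\bp^t$, and define
\begin{gather*}
\bw^t=\bH(\mu^{t+1},\bp^t)-\bs^t,\qquad
\bv^t=\bH(\mu^{t+1},\bp^{t+1})-\bH(\mu^{t+1},\bp^t),\\
Q^t=-\ip{\bv^t}{\bD^t}.
\end{gather*}
A fraction $\beta$ of the trials become habits, so
$\bH(\mu^{t+1},\bp^t)=\bH(\mu^t,\bp^t)+\beta\bJ^t$. Consequently
\begin{equation}
\label{eq:book}
\bz^t=\bw^t+(1-\beta)\bJ^t,\qquad
\bw^{t+1}-\bw^t=\bv^t+\beta\bJ^{t+1}-\bsig^t.
\end{equation}
The function $L(\mu,\bp)=F(\bp)-\int g(\bh,\bp)\,d\mu$ is $F$ with
$\bp\cdot\bh$ in place of $c_i(\bp)$ for the habitual buyers. It is convex in
$\bp$, with gradient $\bs-\bH(\mu,\bp)$. In particular $Q^t\ge0$.

A buyer's expected net gain from a trial is
\[
\Psi_i(\ell,\bp)=\Ex\,(\ell-\omega(\bp))^+=\int_{-\infty}^\ell\phi_i(y,\bp)\,dy .
\]
The buyers' energy, and two related quantities, are
\[
S^t=\int\Psi_i\,d\mu^t,\qquad
R^t=\int\!\!\int_{-\infty}^{\ell}\phi_i(y,\bp^t)^2\,dy\,d\mu^t,\qquad
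C^t=\int\phi_i\,g\,d\mu^t,
\]
all evaluated at $\bp^t$. For the sellers, let $\theta=\beta/(1-\beta)$, so
that $\beta\le\theta\le2\beta\le1$, and set
\[
\pi(w,a)=\max_{-\theta a\le y\le1}\Bigl(wy-\frac{y^2}2\Bigr),\qquad
a_j^t=\frac{p_j^t-r_j}{\lambda r_j},\qquad
K^t=\lambda\sum_jr_j\,\pi(w_j^t,a_j^t).
\]
Away from the cap and the reserve prices, $K^t=\frac\lambda2\|\bw^t\|_2^2$. We
track the energy $V^t\ge0$ and a correction $U^t$:
\[
V^t=\beta S^t+K^t,\qquad U^t=L(\mu^t,\bp^t)-F^*=\Gap^t-\Reg^t .
\]

The first lemma shows that the energy does not increase when supplies are
fixed.

\begin{lemma}[Progress Lemma]
\label{lem:progress}
$\displaystyle V^{t+1}\le V^t-\frac{\beta^2}2R^t-\frac14Q^t
-\ip{\bsig^t}{\bD^t}+\frac{2\lambda\delta^2}\beta$.
\end{lemma}

This guarantees little progress while most of the energy is in $K^t$. The next
lemma shows that $U^t$ falls at such times.

\begin{lemma}
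\label{lem:virial}
$\displaystyle U^{t+1}\le U^t-K^t-\sum_j\frac{(\Delta_j^t)^2}{2\lambda r_j}
+\beta(C^t+S^t)+Q^t+2\kappa\delta$.
\end{lemma}

The other two lemmas relate the energy to the distance from equilibrium.

\begin{lemma}
\label{lem:distance}
For $0<\tau\le1/(2\kappa)$,
\[
-\Reg^t\le U^t\le\frac{K^t}{\lambda\tau}+2\kappa^2\tau
\qquad\text{and}\qquad
\Err^t\le\Reg^t+\frac{K^t}{\lambda\tau}+2\kappa^2\tau .
\]
\end{lemma}

\begin{lemma}
\label{lem:scale}
For $0<\eps\le1$ and $0<\gamma\le\gamma(\eps)$,
\[
\Reg^t\le\eps+\frac{S^t}{\gamma\eps},\qquad
R^t\ge\gamma\eps S^t-\frac{\gamma^2\eps^3}4,\qquad
C^t\le\frac{4\Gamma}\gamma S^t+4\Gamma\eps^2 .
\]
\end{lemma}

Together they give linear convergence to an approximate equilibrium, which is
the form of the result in~\cite{CT}. Here, however, the accuracy is a parameter
of the analysis only.

\begin{lemma}
\label{lem:linear}
Let $0<\eps\le1$, $0<\gamma\le\gamma(\eps)$ and
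$\alpha=\lambda\gamma^2\eps/(12\kappa\Gamma)$. If $\delta\le\Gamma\alpha\eps$,
then for all $t\ge t_0\ge0$,
\[
V^t\le4e^{-\alpha(t-t_0)/2}\,V^{t_0}+64\beta\Gamma\eps^2 .
\]
\end{lemma}

\begin{proof}
Let $\chi=\Gamma/\gamma\ge1$, $P=\beta\gamma\eps^2$ and
$W^t=V^t+\alpha U^t+P$. Since $\lambda\le\beta$, we have
$\alpha\le\beta\gamma\eps/(12\chi)$. By Lemmas~\ref{lem:distance}
and~\ref{lem:scale},
\[
\alpha U^t\ge-\alpha\eps-\frac{\alpha S^t}{\gamma\eps}\ge-P-\frac{\beta S^t}2 .
\]
Lemma~\ref{lem:distance} with $\tau=\alpha/\lambda$ gives
$\alpha U^t\le K^t+2\kappa^2\alpha^2/\lambda\le K^t+P$. Hence
\begin{equation}
\label{eq:equiv}
V^t/2\le W^t\le2V^t+2P .
\end{equation}

Now add $\alpha$ times Lemma~\ref{lem:virial} to Lemma~\ref{lem:progress}. The
coefficient of $Q^t$ is $\alpha-\frac14\le0$. Since $\sum_jr_j\le1$,
\[
-\ip{\bsig^t}{\bD^t}-\alpha\sum_j\frac{(\Delta_j^t)^2}{2\lambda r_j}
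+\frac{2\lambda\delta^2}{\beta}
\le\frac{\lambda\delta^2}{2\alpha}+\frac{2\lambda\delta^2}{\beta}
\le\frac{\lambda\delta^2}{\alpha}.
\]
By Lemma~\ref{lem:scale}, $\beta(C^t+S^t)\le5\chi\beta S^t+4\chi P$ and
\[
\frac{\beta^2}2R^t\ge\frac{6\alpha\chi\beta}{\gamma\eps}R^t
\ge6\alpha\chi\beta S^t-2\alpha\chi P .
\]
The bound on $\delta$ makes each of $\lambda\delta^2/\alpha$ and
$2\alpha\kappa\delta$ at most $\alpha\beta\Gamma\eps^2=\alpha\chi P$.
Therefore, using~\eqref{eq:equiv} in the second step,
\[
W^{t+1}\le W^t-\alpha V^t+8\alpha\chi P
\le\Bigl(1-\frac\alpha2\Bigr)W^t+9\alpha\chi P .
\]
So $W^t\le e^{-\alpha(t-t_0)/2}W^{t_0}+18\chi P$. By~\eqref{eq:equiv} again,
$V^t\le4e^{-\alpha(t-t_0)/2}V^{t_0}+40\chi P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps$ and $\gamma$, and let $B=\kappa\Gamma/(\lambda\gamma^2)\ge1$. Put
$\eps_l=2^l\eps$ for $0\le l\le l^*$, where $\frac12<\eps_{l^*}\le1$. As
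$\gamma(\cdot)$ is nondecreasing, Lemma~\ref{lem:linear} applies to each
$\eps_l$ with the same $\gamma$ and with $\alpha_l=\eps_l/(12B)$.

We have $S^0\le\Gamma\,\Reg^0$. Also $\pi(w,a)\le w^++2$ for $w\ge-2$, and
$\|\bH\|_1\le1$, so $K^0\le3\lambda\le\beta$. By Lemma~\ref{lem:linear},
$V^t\le128\beta\Gamma\eps_{l^*}^2$ for all
$t\ge48B\log(\Reg^0+1/\Gamma)$.

If $V^{t_0}\le128\beta\Gamma\eps_{l+1}^2$, the same lemma gives
$V^t\le128\beta\Gamma\eps_l^2$ for all $t\ge t_0+7/\alpha_l$, because
$e^{7/2}\ge32$. These stages take at most
$\sum_l8/\alpha_l\le192B/\eps$ rounds in total. So
$V^t\le128\beta\Gamma\eps^2$ for every $t$ in the range~\eqref{eq:main}.

For such $t$, Lemma~\ref{lem:scale} gives $\Reg^t\le129(\Gamma/\gamma)\eps$,
and Lemma~\ref{lem:distance} with $\tau=\eps/(2\kappa)$ gives
$\Err^t\le\Reg^t+65\kappa\eps/\lambda$. This proves~\eqref{eq:main}.

Since $\eps$ was arbitrary, $V^t\to0$. Lemma~\ref{lem:scale} then shows that
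$\limsup_t\Reg^t\le\eps$ for every $\eps$, and Lemma~\ref{lem:distance} shows
that $\limsup_t\Err^t\le2\kappa^2\tau$ for every small $\tau$. Hence
$\Err^t\to0$. Finally, the prices lie in a compact set and $F(\bp^t)\to F^*$,
so all their limit points are equilibria.
\end{proof}

\section{The Proof of Lemma~\ref{lem:progress}, the Progress Lemma}
\label{sec:progress}

We bound the changes in the sellers' and the buyers' energy separately. The
term $\ip{\bJ^{t+1}}{\bD^t}$ is the energy passed from one side to the other.

\begin{lemma}
\label{lem:sellers}
\[
K^{t+1}\le K^t+\beta\ip{\bJ^{t+1}}{\bD^t}+3\lambda\beta\|\bJ^{t+1}-\bJ^t\|_2^2
-\frac34Q^t-\ip{\bsig^t}{\bD^t}+\frac{2\lambda\delta^2}\beta .
\]
\end{lemma}

\begin{lemma}
\label{lem:buyers}
$\displaystyle S^{t+1}\le S^t-\ip{\bJ^{t+1}}{\bD^t}
-3\lambda\|\bJ^{t+1}-\bJ^t\|_2^2-\frac\beta2R^t+Q^t$.
\end{lemma}

As $\beta\le\frac12$, adding $\beta$ times the second inequality to the first
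proves Lemma~\ref{lem:progress}.

The bound for the sellers rests on the following claim. A seller would incur no
discretization error if she responded to the extrapolated value
$w+(w'-w)/\theta$. By~\eqref{eq:book}, the excess demand she sees is close to
this value.

\begin{claim}
\label{clm:scalar}
Let $a\ge0$, let $w,w',z$ be real, and put $x=\max\{-a,\min\{z,1\}\}$. Then
\[
\pi(w',a+x)\le\pi(w,a)+(w'-w)x+\frac\theta2\Bigl(z-w-\frac{w'-w}\theta\Bigr)^2.
\]
If $z\ge1$ and $w'\ge1$, the last term can be omitted.
\end{claim}

\begin{proof}
Let $y'$ attain $\pi(w',a+x)$, and put $u=y'-x$ and
$y=y'-\theta u=(1-\theta)y'+\theta x$. Then $y\le1$ and
\[
y\ge-(1-\theta)\theta(a+x)+\theta x=-\theta a+\theta^2(a+x)\ge-\theta a .
\]
So $\pi(w,a)\ge wy-y^2/2$. Writing $\nu=z-w-(w'-w)/\theta$ and expanding,
\[
\pi(w',a+x)-\pi(w,a)\le(w'-w)x+\theta u(z-x)-\theta u\nu
-\theta\Bigl(1-\frac\theta2\Bigr)u^2 .
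\]
If $z>x$, then $x=1$ and $u\le0$. If $z<x$, then $x=-a$, so $y'\ge0$ and
$u\ge0$. Thus $u(z-x)\le0$. As $\theta\le1$, the last two terms sum to at most
$\theta\nu^2/2$. If $z,w'\ge1$, then $x=y'=1$ and $u=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sellers}]
Apply Claim~\ref{clm:scalar} to each good, with
$x=\Delta_j^t/(\lambda r_j)$. By~\eqref{eq:book}, the quantity being squared is
$(1-\beta)(J_j^t-J_j^{t+1})-(v_j^t-\sigma_j^t)/\theta$. Let $A$ be the set of
goods with $z_j^t<1$ or $w_j^{t+1}<1$. Multiplying by $\lambda r_j$ and
summing,
\begin{align*}
K^{t+1}\le{}&K^t-Q^t+\ip{\beta\bJ^{t+1}-\bsig^t}{\bD^t}\\
&+3\lambda\beta\|\bJ^{t+1}-\bJ^t\|_2^2
+\frac{2\lambda}\beta\Bigl(\delta^2+\sum_{j\in A}r_j(v_j^t)^2\Bigr).
\end{align*}
By~\eqref{eq:step}, it suffices to show that
$\sum_{j\in A}r_j(v_j^t)^2\le8\eta Q^t$.

A buyer who keeps her habit acts as a Leontief buyer. So
$\bH(\mu^{t+1},\cdot)$ is a sum of CES demands. Per unit of money, each has the
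form $x_j=b_jp_j^{-\eta'}/\sum_lb_lp_l^{1-\eta'}$ with $0\le\eta'\le\eta$. The
negative of its Jacobian is
\[
\eta'\,\mathrm{diag}(x_j/p_j)+(1-\eta')\,\bx\bx^{\mathsf T}.
\]
Since $\bp\cdot\bx=1$, Cauchy--Schwarz gives
$\bx\bx^{\mathsf T}\preceq\mathrm{diag}(x_j/p_j)$. So this matrix lies between
$0$ and $\eta\,\mathrm{diag}(x_j/r_j)$. Also, on the segment from $\bp^t$ to
$\bp^{t+1}$ each log price varies by at most $3\lambda$, so each $x_j$ varies
by a factor of at most $e^{6\lambda\eta}\le\frac43$.

Because $\phi_i\le\frac12$, we always have $\bJ\ge-\bH/2$. If $z_j^t<1$, the
demand for good $j$ in round $t$ is below $3$. Then $H_j(\mu^t,\bp^t)<6$, and
so $H_j(\mu^{t+1},\bp^t)<6$. If $w_j^{t+1}<1$, then similarly
$H_j(\mu^{t+1},\bp^{t+1})<6$. Thus for $j\in A$ we have
$H_j(\mu^{t+1},\cdot)\le8$ on the whole segment.

Let $M\succeq0$ be the average over the segment of the negative Jacobian of
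$\bH(\mu^{t+1},\cdot)$. Then $\bv^t=-M\bD^t$ and $Q^t=\ip{\bD^t}{M\bD^t}$. Put
$y_j=r_jv_j^t$ for $j\in A$ and $y_j=0$ otherwise. By Cauchy--Schwarz,
\[
\Bigl(\sum_{j\in A}r_j(v_j^t)^2\Bigr)^2=\ip{\by}{M\bD^t}^2
\le\ip{\by}{M\by}\,Q^t\le8\eta\,Q^t\sum_{j\in A}r_j(v_j^t)^2 .\qedhere
\]
\end{proof}

For the buyers we need two simple facts. First, suppose that a vector $\by$
supported on $G_i$ is attached to each buyer of type $i$. By Cauchy--Schwarz
and the definition of $\kappa$,
\begin{equation}
\label{eq:agg}
\Bigl\|\int\by\,d\mu\Bigr\|_2^2\le\sum_j\kappa r_j^2\int y_j^2\,d\mu
\le\kappa\int\|\by\|_1^2\,d\mu .
\end{equation}
Second, $\phi_i$ is $\Gamma$-Lipschitz in its first argument. So, with
$\phi=\phi_i(\ell,\bp)$,
\begin{equation}
\label{eq:lip}
\Psi_i(\ell,\bp)\ge\frac{\phi^2}{2\Gamma},\qquad
\int_{-\infty}^\ell\phi_i(y,\bp)^2\,dy\ge\frac{\phi^3}{3\Gamma}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:buyers}]
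Let $\hat S$ and $\hat\bJ$ be the values of $S$ and $\bJ$ for the habits
$\mu^{t+1}$ and the prices $\bp=\bp^t$.

\smallskip\noindent\textbf{Step 1: the habits change.}
A buyer who makes a trial has $\omega<\ell$, and the basket $\bx$ she tries has
log cost at most $\omega$. So the expected decrease in her $\Psi_i$ is at least
\[
\beta\,\Ex\Bigl[\mathbf 1\{\omega<\ell\}\int_\omega^\ell\phi_i(y,\bp)\,dy\Bigr]
=\beta\int_{-\infty}^\ell\phi_i(y,\bp)^2\,dy .
\]
With $\phi=\phi_i(\ell,\bp)$, both $\|\bff(\bh,\bp)\|_1$ and
$\|\bff(\bx,\bp)\|_1$ are at most $2\phi$. She changes her habit with
probability $\beta\phi$, so the expected change in her $\bff$ has norm at most
$4\beta\phi^2$. By~\eqref{eq:agg}, \eqref{eq:lip} and $\phi\le\Gamma$,
\begin{equation}
\label{eq:step1}
\hat S\le S^t-\beta R^t,\qquad
\|\hat\bJ-\bJ^t\|_2^2\le48\kappa\beta^2\Gamma^2R^t .
\end{equation}

\smallskip\noindent\textbf{Step 2: the prices change.}
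Fix a habit $\bh$, drop the index $i$, and use primes for values at
$\bp'=\bp^{t+1}$. For each draw of $k$, the function $(\ell-\omega(\bp))^+$ is
a maximum of convex functions of $(\ell,\bp)$. Hence $\Psi$ is convex, and
$(\phi,-\bY)$ is a subgradient. By Assumption~\ref{ass:main}(a) this is the
gradient, and it is $\Gamma$-Lipschitz with respect to the maximum norm used
there and its dual norm.

Let $X=(\ell,\bp)$, $X'=(\ell',\bp')$ and
$D=|\phi'-\phi|+\|\bY'-\bY\|_1\le3\Gamma$. Choose $Z$ of norm
$D/(6\Gamma)\le\frac12$ with
$\ip{\nabla\Psi(X')-\nabla\Psi(X)}{Z}=D^2/(6\Gamma)$. The prices in $X+Z$ are
at least $\br/2$, so convexity and smoothness give
\[
\Psi(X')+\ip{\nabla\Psi(X')}{X+Z-X'}\le\Psi(X+Z)
\le\Psi(X)+\ip{\nabla\Psi(X)}{Z}+\frac{D^2}{72\Gamma}.
\]
Rearranging,
\[
\Psi(X')\le\Psi(X)+\phi'(\ell'-\ell)-\ip{\bY'}{\bD^t}-\frac{D^2}{7\Gamma}.
\]
Put
\[
Q_{\bh}=\ip{\bd-\bd'}{\bD^t}=\frac{(\bD^t\cdot\bh)^2}{(\bp\cdot\bh)(\bp'\cdot\bh)} .
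\]
The attentive types contribute a nonnegative amount to $Q^t$, so
$\int Q_{\bh}\,d\mu^{t+1}\le Q^t$. By concavity of the logarithm,
$\ell'-\ell\le\ip{\bd}{\bD^t}=\ip{\bd'}{\bD^t}+Q_{\bh}$. Also
$\|\bd'-\bd\|_1\le\sqrt{Q_{\bh}}$, as $\bp,\bp'\ge\br$, and therefore
$\|\bff'-\bff\|_1\le D+\Gamma\sqrt{Q_{\bh}}$. We integrate and
use~\eqref{eq:agg}. With $I=\int D^2\,d\mu^{t+1}$,
\begin{equation}
\label{eq:step2}
S^{t+1}\le\hat S-\ip{\bJ^{t+1}}{\bD^t}+\Gamma Q^t-\frac I{7\Gamma},\qquad
\|\bJ^{t+1}-\hat\bJ\|_2^2\le2\kappa(I+\Gamma^2Q^t).
\end{equation}

By~\eqref{eq:step}, $\lambda\kappa\Gamma\le1/200$. So the second parts
of~\eqref{eq:step1} and~\eqref{eq:step2} give
\[
3\lambda\|\bJ^{t+1}-\bJ^t\|_2^2
\le12\lambda\kappa(I+\Gamma^2Q^t)+288\lambda\kappa\beta^2\Gamma^2R^t
\le\frac I{7\Gamma}+\frac{Q^t}2+\frac\beta2R^t .
\]
Adding the first parts proves the lemma.
\end{proof}

\section{Bounding the Distance to Equilibrium}
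\label{sec:distance}

\begin{proof}[Proof of Lemma~\ref{lem:virial}]
We change the habits, the prices and the supplies in turn. A change of habit
lowers a buyer's regret, and by at most $g$. Hence
\begin{equation}
\label{eq:habitL}
0\le L(\mu^{t+1},\bp^t)-L(\mu^t,\bp^t)\le\beta C^t .
\end{equation}
By convexity, with the supplies still at $\bs^t$,
\[
L(\mu^{t+1},\bp^{t+1})-L(\mu^{t+1},\bp^t)\le-\ip{\bw^t+\bv^t}{\bD^t}
=-\ip{\bw^t}{\bD^t}+Q^t .
\]

Fix a good, and drop $j$ and $t$. The number $x=\Delta/(\lambda r)$ maximizes
$zy-y^2/2$ over $y\in[-a,1]$. Let $y$ attain $\pi(w,a)$. It lies in this
interval, so $zx-x^2/2\ge zy-y^2/2+(y-x)^2/2$. Substituting $z=w+(1-\beta)J$,
\[
wx-\frac{x^2}2\ge\pi(w,a)+(1-\beta)J(y-x)+\frac{(y-x)^2}2
\ge\pi(w,a)-\frac{J^2}2 .
\]
Summing with weights $\lambda r_j$,
\[
\ip{\bw^t}{\bD^t}\ge K^t+\sum_j\frac{(\Delta_j^t)^2}{2\lambda r_j}
-\frac\lambda2\|\bJ^t\|_2^2 .
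\]
By~\eqref{eq:agg} and~\eqref{eq:lip},
$\frac\lambda2\|\bJ^t\|_2^2\le2\lambda\kappa\int\phi_i^2\,d\mu^t
\le4\lambda\kappa\Gamma S^t\le\beta S^t$.

Finally, the change in supplies raises $L$ by $\ip{\bsig^t}{\bp^{t+1}}$. It
raises $F^*$ by at least $\ip{\bsig^t}{\bp^*}$, where $\bp^*$ is an equilibrium
for $\bs^{t+1}$. The difference is at most $2\kappa\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
Let $\hat\bp\ge\br$ satisfy $|\hat p_j-p_j^t|\le2\kappa r_j$ for all $j$. The
numbers $y_j=\tau(\hat p_j-p_j^t)/r_j$ lie in $[-\theta a_j^t,1]$, because
$\tau\lambda\le\theta$ and $2\kappa\tau\le1$. Using them in the definition of
$K^t$ gives
\begin{equation}
\label{eq:test}
\ip{\bw^t}{\hat\bp-\bp^t}\le\frac{K^t}{\lambda\tau}+2\kappa^2\tau .
\end{equation}
Take $\hat\bp$ to be an equilibrium $\bp^*$. By~\eqref{eq:habitL}, convexity
and $L\le F$,
\[
L(\mu^t,\bp^t)\le L(\mu^{t+1},\bp^t)
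\le L(\mu^{t+1},\bp^*)+\ip{\bw^t}{\bp^*-\bp^t}
\le F^*+\ip{\bw^t}{\bp^*-\bp^t}.
\]
This bounds $U^t$ from above, and with it $\Gap^t=U^t+\Reg^t$. The lower bound
on $U^t$ holds because $\Gap^t\ge0$.

Next take $\hat p_j=2p_j^t$ if $z_j^t>0$, and $\hat p_j=r_j$ otherwise. Then
$\Imb^t=\ip{\bz^t}{\hat\bp-\bp^t}$. By~\eqref{eq:book}, this exceeds the left
side of~\eqref{eq:test} by at most
$\sum_jp_j^t|J_j^t|\le2\int\phi_i\,d\mu^t$. A buyer with zero regret never
makes a trial, so $\phi_i\le\Gamma g\le g/2$. The excess is therefore at most
$\Reg^t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
As $\mu^t$ has mass at most $1$, it suffices to consider one habit, with regret
$g$. Write $\psi(y)=\phi_i(\log c_i(\bp^t)+y,\bp^t)$. This function vanishes
for $y\le0$, is at most $\Gamma\min\{y,1\}$ for $y\ge0$, and is at least
$\gamma\min\{y,1\}$ for $y\ge\eps$. The habit contributes $\int_0^g\psi$ to
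$S^t$, $\int_0^g\psi^2$ to $R^t$, and $g\psi(g)$ to $C^t$.

The first bound follows from $\int_0^g\psi\ge\gamma\eps(g-\eps)$. For the
second, $\psi^2\ge\gamma\eps\psi$ when $y\ge\eps$, and
$\psi^2\ge\gamma\eps\psi-\gamma^2\eps^2/4$ always. For the third, if $g<2\eps$
then $g\psi(g)\le4\Gamma\eps^2$. If $g\ge2\eps$, then
\[
\int_{g/2}^g\psi\ge\frac{\gamma g}4\min\{g,1\}
\ge\frac{\gamma}{4\Gamma}\,g\psi(g).\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

Call a deterministic procedure \emph{local} if it has the following form.
Initially each utility function is known only to its own type, and all other
data are public. In each round, seller $j$ sends an arbitrary message to every
type $i$ with $j\in G_i$, receives their replies, and sets her price. Local
procedures may use memory, momentum, averaging and any schedule of step sizes.
The proof below uses a chain, as is usual in lower bounds for first-order
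methods~\cite{OX}.

\begin{theorem}
\label{thm:lower}
For every local procedure and every $t\ge1$ there is a market with unit
supplies, $\kappa=8$ and menus of at most two baskets in which the prices
$\bp^t\ge\br$ after $t$ rounds satisfy $F(\bp^t)-F^*\ge1/(16(t+1))$.
\end{theorem}

In these markets we can use the first setting with $q=1/104$,
$\beta=\frac12$, $\lambda=1/200$ and initial habits from the menus. Then
Corollary~\ref{cor:rate} has absolute constants, so its rate is optimal.

\begin{proof}
Let $T=t+1$. We use a total budget of $2T$ and rescale at the end. There are
goods $j^+$ and $j^-$ for $1\le j\le T$, all with reserve price $\frac12$. For
$1\le j<T$, type $j$ has budget $2$ and utility
\[
\min\{x_{j^+},x_{(j+1)^-}\}+\min\{x_{j^-},x_{(j+1)^+}\}.
\]
Type $T$ has budget $1$ and utility $\min\{x_{T^+},x_{T^-}\}$. Type $0$ has
budget $1$. Its utility is $2x_{1^+}+x_{1^-}$ in one market and
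$x_{1^+}+2x_{1^-}$ in a second market. The two markets are mirror images under
exchanging $+$ and $-$.

Write $P_j=p_{j^+}+p_{j^-}$ and $D_j=p_{j^+}-p_{j^-}$. After $t$ rounds nothing
from type $0$ has reached the sellers of $T^+$ and $T^-$, so $D_T$ is the same
in both markets. By symmetry assume $D_T\le0$, and consider the first market.
There
\[
c_j=\frac{P_j+P_{j+1}-|D_j-D_{j+1}|}2\quad(1\le j<T),\qquad
c_T=P_T,\qquad c_0\le\frac{P_1+D_1}4 .
\]
Let $\bp^\circ$ price every $j^+$ at $\frac43$ and every $j^-$ at $\frac23$.
These prices sum to the total budget, and they give $c_0=\frac23$ and $c_j=2$
for $j\ge1$. Using $-\log y\ge1-y$,
\begin{align*}
F(\bp)-F(\bp^\circ)&\ge\sum_jP_j-\sum_ie_i\frac{c_i(\bp)}{c_i(\bp^\circ)}\\
&\ge\frac12\sum_{j<T}|D_j-D_{j+1}|+\frac{P_1}8-\frac{3D_1}8 .
\end{align*}
As $D_T\le0$, the last sum is at least $\max\{D_1,0\}$. So
$F(\bp)-F^*\ge P_1/8\ge1/8$. Dividing all amounts of money by $2T$ gives the
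result.
\end{proof}

\section{Dynamical Markets}
\label{sec:dyn}

Neither the sellers nor the buyers keep track of time, so the process needs no
restart when the market changes. Following~\cite{CHN,CT}, we ask how closely it
follows a moving equilibrium. Let the supplies $s_j^t\in[1,2]$ vary
arbitrarily, subject to $|s_j^{t+1}-s_j^t|\le\delta$. The error $\Err^t$ is
measured in the market of round $t$.

\begin{theorem}
\label{thm:dyn}
Under the hypotheses of Theorem~\ref{thm:main}, the bound~\eqref{eq:main} holds
with changing supplies whenever $\delta\le\lambda\gamma^2\eps^2/(12\kappa)$. In
particular, if $\gamma=\inf_\eps\gamma(\eps)>0$ and
$0<\delta\le\lambda\gamma^2/(12\kappa)$, then for all sufficiently large $t$,
\[
\Err^t\le130\Bigl(\frac\Gamma\gamma+\frac\kappa\lambda\Bigr)
\sqrt{\frac{12\kappa\delta}{\lambda\gamma^2}} .
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:progress}--\ref{lem:linear} were proved for changing supplies.
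The condition on $\delta$ is the hypothesis $\delta\le\Gamma\alpha\eps$ of
Lemma~\ref{lem:linear}, and it continues to hold for each $\eps_l\ge\eps$. So
the proof of~\eqref{eq:main} applies unchanged. For the last statement, choose
the $\eps$ that makes the condition tight.
\end{proof}

\section{Discussion and Open Questions}
\label{sec:disc}

Our result does not contain that of Cole and Tao. Their buyers reoptimize in
every round and their sellers use a multiplicative rule. In our model the step
size is governed by the short-run response to prices, while the limit is
determined by the long-run preferences, however elastic they are.

We used the additive form of~\eqref{eq:rule} to keep the weights in $K^t$
fixed. Does Theorem~\ref{thm:main} hold for multiplicative or asynchronous
updates, or without reserve prices? We also used the fact that at least half of
the trials are temporary. We do not know whether the theorem survives when
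$\beta=1$, or when $\beta$ differs across types. Finally, for general
homothetic utilities our switching costs lose logarithmic factors. Is there a
law of switching costs that avoids them?

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In both settings $\phi_i\le q$. Let $\nu$ be the maximum on the right side of
Assumption~\ref{ass:main}(a). Since $\bp,\bp'\ge\br/2$, each log price changes
by at most $2\nu$.

\smallskip\noindent\textbf{First setting.}
An inspected basket $\bx$ is tried with probability
$\min\{1,(\ell-\log(\bp\cdot\bx))^+\}$, and this changes by at most $3\nu$.
Also $\|\bd(\bx,\bp)\|_1\le2$, and
\[
\|\bd(\bx,\bp')-\bd(\bx,\bp)\|_1
=\frac{(\br\cdot\bx)\,|(\bp'-\bp)\cdot\bx|}{(\bp\cdot\bx)(\bp'\cdot\bx)}\le4\nu .
\]
So $\phi_i$ changes by at most $3q\nu$, and $\bY_i$ by at most $10q\nu$. An
optimal basket is inspected with probability at least $q/N$, and a buyer with
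regret $g$ then tries it with probability $\min\{g,1\}$.

\smallskip\noindent\textbf{Second setting.}
Here $k\ge0$ by monotonicity, and $\omega(\bp)=\log c_i(e^{\bxi}\circ\bp)$. The
spending shares of the chosen basket are those of an optimal bundle at prices
$e^{\bxi}\circ\bp$. They are almost surely unique, because the concave function
$c_i$ is differentiable almost everywhere.

By homogeneity, both the event of a trial and these shares depend only on the
vector $(\log p_j-\ell+\xi_j)_{j\in G_i}$. Passing to $(\ell',\bp')$ shifts
each of its coordinates by at most $3\nu$. The density $6\zeta(1-\zeta)$ has
total variation $3$. So, given $b$, the density of this vector changes by at
most $9N\nu/b$ in $L^1$. Since
\[
\int_0^1\frac{db}{b\log^2(e/b)}=1,
\]
$\phi_i$ changes by at most $9Nq\nu$. The same bound holds for the sum of the
absolute changes in the spending $B_j=p_jY_{ij}$. Therefore
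\[
\|\bY_i'-\bY_i\|_1\le\sum_j\frac{r_j}{p_j'}|B_j'-B_j|
+\sum_jB_j\Bigl|\frac{r_j}{p_j'}-\frac{r_j}{p_j}\Bigr|\le18Nq\nu+4q\nu ,
\]
and the two changes total at most $31Nq\nu$.

Finally, $\omega(\bp)\le\log c_i(\bp)+b$. So a buyer with regret $g\ge\eps$
makes a trial whenever she looks and draws $b<\tilde g=\min\{g,1\}$.
Integrating the density of $b$ over $[\tilde g/2,\tilde g]$ shows that this has
probability at least $q\tilde g/(2\log^2(2e/\eps))$.
\end{proof}

\end{document}
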